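# Robust Inertia Recovery in Latent Variable Graphical Models: Sign Asymmetry and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Gaussian vector in $\mathbb R^p$ have precision matrix $S-L$, where $S$ is sparse and unknown and $L$ is incoherent of rank at most $r$. The positive eigenvalues of $L$ count latent variables, and the negative ones count linear measurements on which the data were conditioned. Peng and Shen asked when a tractable estimator can recover these counts under Huber contamination. We show that the answer depends on the sign. Let $\epsilon$ be the contamination level and $\nu$ the smallest nonzero eigenvalue modulus of $L$. For bounded degree and incoherence, and up to logarithmic factors, polynomial-time estimators count the latent variables with $p/\nu^2+\epsilon^2r^2/\nu^4$ samples and the measurements with $p/\nu^2+\epsilon^2p^2/\nu^4$ samples, whenever $\epsilon\lesssim\nu$. Both bounds are optimal for low-degree polynomials and statistical queries, although $p/\nu^2$ samples suffice for both tasks with unlimited computation. The main ingredient concerns arbitrary bounded covariance matrices: the $k$th largest eigenvalue can be estimated in polynomial time at the rate $\sqrt{p/N}+\epsilon+(\epsilon^2k^2/N)^{1/4}$, up to logarithms, and this rate is optimal in the same sense for every $k$.

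## I. Introduction

Marginalizing hidden variables subtracts a positive semidefinite (PSD) matrix from a Gaussian precision matrix, and conditioning on noisy linear measurements adds one. Peng and Shen [1] combined the two effects in the model
$$\Sigma^{-1}=S-L,$$
with $S$ sparse and $L$ of low rank and indefinite. The inertia $(\pi_+,\pi_-)$ of $L$ records its numbers of positive and negative eigenvalues. When the loading and measurement vectors are linearly independent, $\pi_+$ is the number of latent variables and $\pi_-$ is the number of measurements.

Two questions are posed in [1]: when a tractable estimator can recover the graph, rank and inertia from contaminated data, and which of the required conditions belong to the problem itself. The estimator of [1] is certified for a sample size quadratic in $p$ and a contamination level $O(1/p)$. The converse proved there is linear in $p$ and treats both signs alike. We show that under contamination both growth rates occur, and that the sign decides between them.

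### A. What Is Known

*Latent variable graphical models.* The model with $L\succeq0$ is due to Chandrasekaran, Parrilo and Willsky [2]. Ren and Zhou [3] obtained weaker signal conditions on clean data through the linear program of [4]. Loh and Tan [5] combined that program with entrywise robust covariances, without a latent component.

*Robust covariance estimation.* The minimax operator-norm rate under Huber contamination is $\sqrt{p/N}+\epsilon$ [6]. Filtering nearly attains error $\epsilon$ in polynomial time from about $p^2/\epsilon^2$ samples [7]. Statistical query and low-degree bounds indicate that a quadratic term is unavoidable [8], [9], [10]. Diakonikolas, Hopkins, Pensia and Tiegel [10] reach constant accuracy with $\tilde O(\epsilon^2p^{2+2\gamma}+p^{1+\gamma})$ samples in time $N^{O(1/\gamma)}$.

*Robust principal components.* An approximate leading component can be found with linearly many samples [11]. So can a $k$-dimensional subspace that captures a fraction $1-O(\epsilon\log(1/\epsilon))$ of the optimal total variance [12].

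### B. What Is Missing

*(G1) Individual eigenvalues.* An exact count depends on one eigenvalue. The guarantee of [12] controls a sum of $k$ eigenvalues, so it allows an error of order $k\epsilon\log(1/\epsilon)$ in the last of them. Estimating the whole covariance avoids this loss but has a quadratic cost in $p$. We know of no result that determines the cost for $1\ll k\ll p$.

*(G2) The unknown sparse part.* Eigenvalues must be measured against $S^{-1}$. This matrix has to be estimated accurately at sample sizes where the negative part of $L$ cannot be found efficiently.

### C. Approach

The asymmetry has a simple source. Outliers can add much variance to a direction, but they can remove very little. They can raise a measurement direction to the level of the bulk, where it is hidden among $p$ directions. To change $\pi_+$ they must raise a direction to the level of the latent variables, where it is hidden among only $r$ directions. Exposing one non-Gaussian direction among $k$ costs about $k^2$ samples.

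This suggests projecting onto a leading eigenspace and estimating there. A single projection is not enough: when $L$ has negative directions, the outliers can rotate the leading eigenspace so that it includes directions of low true variance. We therefore alternate between inexpensive trace tests in $\mathbb R^p$ and an accurate estimator in dimension $k$. An inertia argument extends the subspace verified so far, and each round halves the number of unverified directions.

For (G2), we alternate between sparse and low-rank updates, as in [13]. Our low-rank update is a semidefinite program that converts an operator-norm error into an entrywise error smaller by the incoherence factor. It needs no eigenvalue gap.

### D. Contributions

1. *Inertia.* We give polynomial-time estimators of $\pi_+$ and $\pi_-$ with the sample sizes stated in the abstract (Theorem 1). They need neither irrepresentability nor near-isotropy.
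2. *The $k$th eigenvalue.* We show that the quadratic cost of robustness depends on the position $k$ of the eigenvalue in place of the dimension (Theorem 2).
3. *Graph and covariance.* The signed graph is recovered with polylogarithmic dependence on $p$ (Theorem 3). If $L\succeq0$ and $r$ is below about $\sqrt p$, a reweighted sample covariance nearly attains the minimax robust rate (Theorem 4).
4. *Converses.* The terms $\epsilon^2r^2/\nu^4$, $\epsilon^2p^2/\nu^4$ and $\epsilon^2k^2/\nu^4$ are necessary for low-degree and statistical query algorithms (Theorem 5).

### E. Scope

The computational converses are unconditional within their two models. They are not bounds against all polynomial-time algorithms, and low-degree predictions can fail [14]. We do not claim optimal dependence on the degree or the incoherence. The covariance is assumed bounded, which excludes pervasive factors but allows arbitrarily precise measurements. Our sample splitting uses the independence in Huber's model. The estimators differ from the convex program of [1] and are not optimized for speed.

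### F. Organization

Section II defines the model and the estimator. Section III states the guarantees, Section IV the converses, and Section V concludes. The proofs are in the appendices.

## II. Model, Estimand, and Estimator

### A. Notation

The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\infty\to\infty}$ are the operator norm, the Frobenius norm, the largest absolute entry and the largest absolute row sum. For symmetric $A$, $\lambda_k(A)$ is its $k$th largest eigenvalue and $A|_V$ is its compression to a subspace $V$. The projector onto $V$ is $P_V$.

We observe $N$ independent draws from $(1-\epsilon)\mathcal N(0,\Sigma)+\epsilon\Psi$, where $\Psi$ is arbitrary and $\Sigma\preceq\kappa I$ with $\kappa\ge1$. The positive constants $c,C$ depend only on $\kappa$ and may change between occurrences. Throughout, $\epsilon\le c$ and
$$\ell=\log(pN),\qquad \rho=\sqrt{p/N}+\epsilon\log(1/\epsilon),\qquad b_k=(\epsilon^2k^2/N)^{1/4}.$$
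Estimators may be randomized, and they are given $\epsilon$ and the class parameters. We treat eigendecompositions and linear and semidefinite programs as exact polynomial-time operations.

### B. The Parameter Class

**Definition 1.** For $d,r,\mu\ge1$, the class $\mathcal G$ consists of the pairs of symmetric matrices $(S,L)$ such that:

- (A1) $S\succ0$ has at most $d$ nonzero entries per row, and $\|S\|_{\infty\to\infty},\|S^{-1}\|_{\infty\to\infty}\le\kappa$.
- (A2) $\operatorname{rank}L\le r$, and the projector onto the range of $L$ has diagonal entries at most $\xi^2:=\mu r/p$.
- (A3) $\Sigma^{-1}=S-L\succeq\kappa^{-1}I$.

All guarantees on $\mathcal G$ assume
$$d^2(\mu r+\log p)\le cp.\tag{1}$$
The condition $d^2\mu r\lesssim p$ is the incoherence condition of [1]. The bounds (A1) and (A3) replace its requirement that $S-L$ be close to the identity.

**Lemma 1 (Covariance form of the estimand).** On $\mathcal G$, the matrix $K=\Sigma-S^{-1}$ has the inertia of $L$, and the projector onto its range has diagonal entries at most $\kappa^4\xi^2$. If the nonzero eigenvalues of $L$ have modulus at least $\nu\in(0,1]$, those of $K$ have modulus at least $\nu'=\nu/(2\kappa^2)$.

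### C. Tail Tests

We reweight the sample by a version of the filter of [7], [11]. Fix vectors $z_1,\dots,z_n$, an integer $M$, a level $\delta>0$ and weights $w\in[0,1]^n$.

To *test* a matrix $A\succeq0$, put $\tau_i=z_i^\top Az_i$ and let $J$ index the $M$ largest values of $w_i\tau_i$. The test *passes* if
$$\sum_{i\in J}w_i\tau_i\le2n\delta\operatorname{tr}A.$$
Otherwise it *fails*. In that case each $w_i$ with $i\in J$ is multiplied by $1-\tau_i/\tau^*$, where $\tau^*=\max\{\tau_i:i\in J,\ w_i>0\}$.

On the raw observations we use the values of $M$ and $\delta\le C\rho$ given in Appendix A, and we write $\Sigma_w=n^{-1}\sum_iw_iz_iz_i^\top$.

### D. The Estimator

The following subroutine will be run on subspaces. It builds on [7] and on the Schatten-norm certificates of [10]. We prove it in Appendix B because we need its joint dependence on all parameters.

**Proposition 1 (Dense estimator).** Let $k\le p$ and $\sqrt p\le n\le N$. From $2n$ contaminated samples with $k\times k$ covariance $\Sigma\preceq\kappa I$, one can compute in polynomial time a symmetric $\hat\Sigma$ such that, with probability at least $1-Cp^{-3}$,
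$$\|\hat\Sigma-\Sigma\|\le C\Big(\sqrt{\tfrac{k+\log p}{n}}+\epsilon\log\tfrac1\epsilon\Big)+\ell^C\Big(\frac{\epsilon^2k^2}{n}\Big)^{1/4}.$$

**Algorithm 1 (the $k$th eigenvalue of $\Sigma-D$).** The inputs are $k$ and a symmetric matrix $D$. Use half of the sample for tail tests, and write $A_w=\Sigma_w-D$. Split the other half into $T=\lfloor\log_2k\rfloor+1$ batches. Start from $w=\mathbf 1$, $G=\{0\}$ and $m=k$. While $m\ge1$:

1. Put $\theta=\min\{\lambda_k(A_w),\lambda_{\min}(A_w|_G)\}-\delta$, with $\lambda_{\min}=+\infty$ on the zero space. Extend $G$ to a $k$-dimensional space $V$ with $A_w|_V\succ\theta I$. Let $W=V\cap G^\perp$.
2. Test $P_W$. If $G\ne\{0\}$, also test $vv^\top$, where $v\in G$ is a leading unit eigenvector of $A_w|_G-\hat A|_G$. After a failed test, return to step 1.
3. Apply Proposition 1 to the next batch projected on $V$, and subtract $D|_V$ to obtain a new $\hat A$. Replace $m$ by $\lfloor m/2\rfloor$, and let $G$ be the span of the $k-m$ leading eigenvectors of $\hat A$.

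Return $G_k=G$ and $\hat\lambda_k=\lambda_{\min}(\hat A|_G)$.

## III. Exact Recovery of the Inertia and the Signed Graph

### A. Main Result

**Theorem 1 (Inertia).** Let $(S,L)\in\mathcal G$, and let the nonzero eigenvalues of $L$ have modulus at least $\nu\in(0,1]$. There are polynomial-time estimators with the following guarantees, each holding with probability at least $1-C/p$.

(a) The positive index $\pi_+$ is recovered exactly if $\epsilon\,(d+\log^2(2r)\log(1/\epsilon))\le c\nu$ and
$$N\ge C\log^4(2r)\,\frac p{\nu^2}+\ell^C\,\frac{\epsilon^2(d^2\mu r)^2}{\nu^4}.$$

(b) Both indices, and hence the rank, are recovered exactly if $\epsilon\,(d+\log(1/\epsilon))\le c\nu$ and
$$N\ge C\frac p{\nu^2}+\ell^C\,\frac{\epsilon^2p^2}{\nu^4}.$$

Part (a) allows $L$ to have negative directions, although it does not find them. If the rank is known, as in the converse of [1], part (a) determines the whole inertia.

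### B. Individual Eigenvalues

The next theorem assumes no structure.

**Theorem 2 (The $k$th eigenvalue).** Let $N\ge p$, $\Sigma\preceq\kappa I$, and let $D$ be a fixed symmetric matrix. Algorithm 1 runs in polynomial time. With probability at least $1-C/p$, simultaneously for all $k\le p$, both $\hat\lambda_k$ and $\lambda_{\min}((\Sigma-D)|_{G_k})$ lie within
$$C\log^2(2k)\,\rho+\ell^Cb_k$$
of $\lambda_k(\Sigma-D)$.

For $D=0$, every unit vector of $G_k$ has variance at least $\lambda_k(\Sigma)$ minus this error. The guarantee of [12] concerns the average over the subspace.

### C. The Signed Graph

**Theorem 3 (Sparse component).** Let $(S,L)\in\mathcal G$ and put
$$\vartheta=\epsilon+\sqrt{(\log p)/N}+\xi\rho+\ell^Cb_{\mu r}.$$
For every $N$, one can compute symmetric matrices $\hat S$ and $D$ in polynomial time such that, with probability at least $1-C/p$,
$$\operatorname{supp}\hat S\subseteq\operatorname{supp}S,\qquad\|\hat S-S\|_\infty\le C\vartheta,\qquad\|D-S^{-1}\|\le Cd\vartheta.$$
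In particular, suppose every edge has modulus at least $\beta$ and $\epsilon\log(1/\epsilon)\le c\beta$. Then the signed graph is recovered once
$$N\ge C(\mu r+\log p)/\beta^2+\ell^C\epsilon^2(\mu r)^2/\beta^4.$$

No lower bound on the eigenvalue moduli of $L$ is needed here.

### D. The Semidefinite Model

**Theorem 4 (Covariance estimation for $L\succeq0$).** Let $(S,L)\in\mathcal G$ with $L\succeq0$, and let $N\ge4p$. One can compute in polynomial time weights $w$ on a third of the sample such that, with probability at least $1-C/p$,
$$\|\Sigma_w-\Sigma\|\le C(d\epsilon+\rho)+\ell^Cb_{d^2\mu r}.$$

Note that $b_{\sqrt p}\le\epsilon+\sqrt{p/N}$. For bounded $d,\mu$ and $r\le\sqrt p/\ell^C$, the error is therefore $O(\sqrt{p/N}+\epsilon\log(1/\epsilon))$. By comparison, the fixed Gaussian weight of [1] has worst-case bias of order $\epsilon p$.

## IV. Computational Limits

### A. Two Models of Computation

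We use low-degree polynomials [15] and statistical queries [16]. A $\mathrm{VSTAT}(N)$ oracle receives a function with values in $[0,1]$ and mean $u$. It returns $u$ up to an error of $\max\{1/N,\sqrt{u(1-u)/N}\}$.

**Definition 2.** Testing a law $\mathbb P_0$ against a randomly chosen law $\mathbb P_v$ is *$(N,q)$-hard* if both of the following hold.

- Every polynomial $f$ of degree at most $q$ in $N$ samples satisfies $|\mathbb E_{\rm alt}f-\mathbb E_0f|\le\frac1{10}(\operatorname{Var}_0f)^{1/2}$.
- For some $\mathrm{VSTAT}(N)$ oracle, every algorithm making $Q$ queries has advantage at most $2^{1-q}Q$.

The choice $q=\lceil\log^2p\rceil$ excludes logarithmic degree and polynomially many queries.

### B. Lower Bounds

**Theorem 5.** Let $\epsilon\le\nu\le1/16$ and $q\ge2$, and suppose
$$\frac k{\nu^2}\le N\le c\,\frac{\epsilon^2k^2}{q^2\nu^4}.\tag{2}$$
Each of the following tasks contains an $(N,q)$-hard testing problem between $\epsilon$-contaminated Gaussian laws.

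(a) For $k=p$: distinguishing inertia $(0,0)$ from $(0,1)$.

(b) For $k=r$: distinguishing inertia $(r,0)$ from $(r-1,0)$, and also $(r,0)$ from $(r-1,1)$.

(c) For any $k\le p$ and $\Sigma\preceq I$: distinguishing $\lambda_k(\Sigma)=1$ from $\lambda_k(\Sigma)=1-\nu$.

In (a) and (b) the parameters lie in $\mathcal G$ with $S=I$ and $\kappa=\mu=2$, and all nonzero eigenvalues of $L$ have modulus $\nu$.

The hidden-direction construction comes from [8], [9], [10], and (a) is essentially their barrier placed inside the graphical model. Parts (b) and (c) put it in the leading eigenspace. Theorems 1 and 2 show that, up to logarithms, no other construction is harder.

### C. Comparison with the Guarantees

With unlimited computation one can test $vv^\top$ for every $v$ in a $1/4$-net of the sphere. Lemma 2 below then gives $\|\Sigma_w-\Sigma\|\le C\rho$. Using this estimate in place of Proposition 1 removes every term $b_k$ from our bounds.

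Conversely, $N\gtrsim p/\nu^2$ is necessary for $\nu\le1/400$. The proof of [1, Thm. 5] shows that with fewer samples a spike of either sign cannot be distinguished reliably from no spike. For $\lambda_k$, place a negative spike among the first $k$ coordinates or a positive one among the last $p-k+1$, whichever set is larger. The condition $\epsilon\lesssim\nu$ is also necessary, because laws within total variation distance $\epsilon$ have a common contamination [6].

**Table I.** Sample complexity for bounded $\kappa,d,\mu$ and $\epsilon\lesssim\nu$, up to logarithmic factors. The last column is attained in polynomial time and is necessary in the models of Definition 2.

| Task | Unlimited computation | Efficient computation |
|---|---|---|
| $\pi_+$, or the inertia given the rank | $p/\nu^2$ | $p/\nu^2+\epsilon^2r^2/\nu^4$ |
| Rank, given $L\succeq0$ | $p/\nu^2$ | $p/\nu^2+\epsilon^2r^2/\nu^4$ |
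| $\pi_-$, or the rank of a signed $L$ | $p/\nu^2$ | $p/\nu^2+\epsilon^2p^2/\nu^4$ |
| $\lambda_k(\Sigma)$ to accuracy $\nu$ | $p/\nu^2$ | $p/\nu^2+\epsilon^2k^2/\nu^4$ |

In the classical model of [2], a computational gap thus opens only when $r\gg\sqrt p\,\nu/\epsilon$. In the signed model it is present at rank one as soon as $\epsilon\gg\nu/\sqrt p$. In particular, the assumption $L\succeq0$ can be exploited with far fewer samples than are needed to check it.

## V. Conclusion

The two indices of $L$ have the same statistical cost and different computational costs. Both costs are instances of one rate, in which the quadratic term is set by the position of the relevant eigenvalue in the spectrum. It remains open to determine the optimal dependence on the degree, to remove the factor $\log^2(2k)$, and to extend Theorem 2 to outliers chosen after the clean sample has been seen.

## Appendix A. Preliminary Lemmas

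*Proof of Lemma 1.* Put $L'=S^{-1/2}LS^{-1/2}\prec I$. Then
$$K=S^{-1/2}\big[(I-L')^{-1}-I\big]S^{-1/2}.$$
The middle factor has eigenvalues $x/(1-x)$, where $x$ ranges over the eigenvalues of $L'$. Sylvester's law gives the inertia. Congruence by $S^{-1/2}$ multiplies each ordered eigenvalue by at least $1/\kappa$, by Ostrowski's theorem. Since $|x/(1-x)|\ge|x|/(1+|x|)$, the bound $\nu'$ follows.

Also $K=S^{-1}L\Sigma$. A unit vector in the range of $K$ therefore equals $S^{-1}y$ with $y$ in the range of $L$ and $\|y\|\le\kappa$. The entries of $y$ are at most $\kappa\xi$ in modulus, so those of $S^{-1}y$ are at most $\kappa^2\xi$. ∎

Call $z_1,\dots,z_n$ *$(\Gamma,\delta)$-regular* if there are vectors $z_i^\circ$, equal to $z_i$ outside a set $B$ of at most $M$ indices, such that
$$\Big\|\frac1n\sum_iz_i^\circ z_i^{\circ\top}-\Gamma\Big\|\le\delta,\qquad\max_{|J|\le M}\Big\|\frac1n\sum_{i\in J}z_i^\circ z_i^{\circ\top}\Big\|\le\delta.\tag{3}$$
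Write $\Gamma_w=n^{-1}\sum_iw_iz_iz_i^\top$. The contribution of the outliers is $\Delta_w=n^{-1}\sum_{i\in B}w_iz_iz_i^\top\succeq0$.

**Lemma 2 (Tail tests).** Apply any sequence of tests to regular data, starting from $w=\mathbf 1$.

(i) At most $n$ tests fail, and $\Delta_w$ is nonincreasing in the PSD order.

(ii) At all times $\|\Gamma_w-\Gamma-\Delta_w\|\le3\delta$.

(iii) If $A$ passes, then $\operatorname{tr}(A\Delta_w)\le2\delta\operatorname{tr}A$.

(iv) Let $X$ be symmetric on a subspace $G$ with $\|X-\Delta_w|_G\|\le f$. If $vv^\top$ passes for a leading unit eigenvector $v$ of $X$, then $\|\Delta_w|_G\|\le2\delta+2f$.

The same holds when several regular data sets with a common set $B$ share the weights.

*Proof.* A failed test lowers weights and sets one more of them to zero, which gives (i). In a failed test, (3) shows that $J\setminus B$ contributes at most $n\delta\operatorname{tr}A$ to $\sum_Jw_i\tau_i$, which is less than half. Hence at all times
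$$\sum_{i\notin B}(1-w_i)\le\sum_{i\in B}(1-w_i)\le M.$$
The vector $(1-w_i)_{i\notin B}$ is then a convex combination of indicators of sets of size at most $M$. So $\Gamma_w-\Delta_w$ differs from the clean average by two terms of norm at most $\delta$, one from these weights and one from $B$. This proves (ii).

Part (iii) follows from $\sum_Bw_i\tau_i\le\sum_Jw_i\tau_i$. For (iv), $\|\Delta_w|_G\|\le v^\top Xv+f\le v^\top\Delta_wv+2f$. ∎

Whenever we process $n\ge\sqrt p$ observations or pairs, we may assume $\epsilon\ge n^{-2/3}$. Raising $\epsilon$ to this value enlarges the model and increases $\epsilon\log(1/\epsilon)+\log^C(pn)(\epsilon^2k^2/n)^{1/4}$ by at most $C\sqrt{k/n}$. We set $M=\lceil4\epsilon n\rceil$.

**Lemma 3 (Gaussian regularity).** Let $n\ge\sqrt p$, $k\le Cn$ and $\Sigma\preceq\kappa I_k$. With probability at least $1-Cp^{-3}$, a sample of size $n$ with contamination level at most $2\epsilon$ is $(\Sigma,\delta)$-regular for
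$$\delta=C\big(\sqrt{(k+\log p)/n}+\epsilon\log(1/\epsilon)\big).$$

*Proof.* Draw a clean vector for every index, and let $B$ be the set of contaminated indices. Chernoff's bound gives $|B|\le M$. The singular values of a $j\times k$ standard Gaussian matrix lie in $\sqrt j\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ [17]. Apply this with $j=n$ and $t^2=C\log p$. Then apply it to all subsets of size $M$, with $t^2=C(M\log(en/M)+\log p)$. ∎

We also use the following consequence of Cauchy–Schwarz. For $\Delta\succeq0$ and orthogonal subspaces $G,W$,
$$\|\Delta|_{G\oplus W}\|\le\|\Delta|_G\|+\|\Delta|_W\|.\tag{4}$$

## Appendix B. Proof of Proposition 1

In this appendix $\ell=\log(pn)$. If $n<k$, return $0$. Otherwise group the data into pairs $(x_i,y_i)$, and let $B$ index the pairs containing an outlier. By Lemma 3, the $x_i$ and the $y_i$ are $(\Sigma,\delta)$-regular with this $B$.

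We also use the rotated pairs $(\tilde x_i,\tilde y_i)=(x_i+y_i,\,x_i-y_i)/\sqrt2$. For clean pairs, the rotation preserves the law. Since $\alpha^2+\beta^2\le2|\alpha\beta|+|\alpha^2-\beta^2|$, every $v$ satisfies
$$\langle v,x_i\rangle^2+\langle v,y_i\rangle^2\le2|\langle v,x_i\rangle\langle v,y_i\rangle|+2|\langle v,\tilde x_i\rangle\langle v,\tilde y_i\rangle|.\tag{5}$$
Every construction below is applied to both systems of pairs. All probabilistic statements hold with probability at least $1-Cp^{-3}$.

### Case 1: $n\ge k^2$

*Regularity of the products.* We claim that the vectors $\psi_i=x_i\otimes y_i$ are $(\Sigma\otimes\Sigma,\delta_2)$-regular with
$$\delta_2=C\epsilon\log^2(1/\epsilon)+\ell^Ck/\sqrt n.$$
Truncate the clean vectors at $\|\psi\|^2\le Ck^2\ell^2$. With the required probability this alters none of them, and it changes their second moment by at most $1/n$. The matrix Bernstein inequality bounds the first quantity in (3) by $\ell^Ck/\sqrt n$.

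For a unit vector $z$ and clean $\psi$, the variable $t=\langle z,\psi\rangle$ is a Gaussian bilinear form with subexponential norm at most $C$. Put $h(t)=\min\{t^2,R\}$ with $R=C\log^2(1/\epsilon)$, so that $\mathbb E(t^2-h(t))\le\epsilon$. The function $h$ is bounded by $R$ and is $2\sqrt R$-Lipschitz. By symmetrization, contraction and bounded differences, its empirical mean is within $C\sqrt R\,k/\sqrt n+CR\sqrt{\ell/n}$ of its expectation, uniformly in $z$. Hence for $|J|\le M$,
$$\frac1n\sum_{i\in J}t_i^2\le\frac{MR}n+\frac1n\sum_i\big(t_i^2-h(t_i)\big)\le\delta_2.$$

*The filter.* Put $\Sigma_w=(2n)^{-1}\sum_iw_i(x_ix_i^\top+y_iy_i^\top)$. For each system, let $\Gamma_w$ be the weighted second moment of the $\psi_i$, and test $zz^\top$ at level $\delta_2$, where $z$ is a leading eigenvector of $\Gamma_w-\Sigma_w\otimes\Sigma_w$. Repeat until both tests pass, and return $\Sigma_w$.

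Let $a=\|\Sigma_w-\Sigma\|$, so that $\|\Sigma_w\otimes\Sigma_w-\Sigma\otimes\Sigma\|\le a(2\kappa+a)$. By Lemma 2(ii) and (iv), both systems satisfy
$$\Big\|\frac1n\sum_{i\in B}w_i\psi_i\psi_i^\top\Big\|\le8\delta_2+2a(2\kappa+a).$$
Evaluate this at $v\otimes v$ and use (5) and Cauchy–Schwarz over $B$. With Lemma 2(ii) for the $x_i$ and $y_i$, this gives
$$a\le3\delta+C\sqrt{\epsilon(\delta_2+a+a^2)}.$$
For $\epsilon\le c$ it follows that $a\le C(\delta+\epsilon+\sqrt{\epsilon\delta_2})$, as required.

### Case 2: $k\le n<k^2$

Define a symmetric matrix indexed by ordered pairs of indices:
$$\mathcal T_{(i,i'),(j,j')}=\langle y_i,y_j\rangle\langle x_j,x_{i'}\rangle\langle y_{i'},y_{j'}\rangle\langle x_{j'},x_i\rangle$$
when the four indices are distinct, and zero otherwise.

*Step 1: clean data satisfy $\|\mathcal T\|\le\ell^Cnk^2$.* Assign each index to one of four classes at random, and keep the entries with $i,j,i',j'$ in classes $1,2,3,4$ respectively. The average of the resulting matrix is $4^{-4}\mathcal T$. It therefore suffices to bound its expected norm for fixed classes.

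Expand the inner products in an eigenbasis of $\Sigma$. This gives a decoupled Gaussian chaos of order eight. Its factors are the edges of an eight-cycle, whose vertices alternate between four sample indices and four coordinate indices.

We use [18, Thm. 2.4 and Prop. 3.4]. A *flattening* assigns each Gaussian factor, with its two indices, to the row side or the column side. The indices $i,i'$ also appear on the row side and $j,j'$ on the column side. For $\Sigma=I$, the squared norm of a flattening is the product of the ranges of the indices that do not appear on both sides. The expected norm of the chaos is at most $C\ell^4$ times the largest norm of a flattening. For general $\Sigma$ the coefficients are nonnegative and at most $\kappa^4$ times those for $\Sigma=I$, so the same bound holds up to a constant.

Bound the range of each sample index by $n$. The cycle consists of four two-edge paths from $\{i,i'\}$ to $\{j,j'\}$, and each path contains an index that appears on both sides. A sample index lies on two paths and has range $n$. A coordinate index lies on one path and has range $k\ge\sqrt n$. The shared ranges thus have product at least $n^2$, and every squared flattening norm is at most $n^4k^4/n^2$.

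Hence $\mathbb E\|\mathcal T\|\le C\ell^4nk^2$. The moment comparison $(\mathbb E\|\mathcal T\|^h)^{1/h}\le Ch^4\,\mathbb E\|\mathcal T\|$ for Gaussian chaoses of order eight [19, Sec. 3.2], with $h=C\ell$, gives the tail bound.

*Step 2: deletion.* We delete pairs until the survivors satisfy the following in both systems:

- (D1) $\|x_i\|^2,\|y_i\|^2\le Ck$, and $|\langle x_i,x_j\rangle|,|\langle y_i,y_j\rangle|\le C\sqrt{k\ell}$ for $i\ne j$.
- (D2) The Gram matrix of the $x_i$ has norm at most $Cn$.
- (D3) $\|\mathcal T\|\le\ell^Cnk^2$.

Since $c\ell\le k\le n$, the thresholds can be chosen so that the clean data satisfy all three with a factor of three to spare. If (D1) fails, delete the one or two pairs involved. At least one of them is contaminated.

If (D2) or (D3) fails, take a unit eigenvector $z$ of the offending matrix $A$ for an eigenvalue of largest modulus. Write $z=z_0+z_1$, where $z_0$ is supported on the rows involving only clean pairs and $z_1$ on the others. Then
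$$\|A\|\|z_0\|^2=|z_0^\top Az|\le\tfrac13\|A\|\|z_0\|^2+\|A\|\|z_0\|\|z_1\|,$$
so $\|z_1\|^2\ge1/4$. Choose a row with probability equal to its squared entry in $z$, and delete the one or two pairs that index it.

Each step thus removes a contaminated pair with conditional probability at least $1/4$. Except with probability $e^{-M/4}$, the process ends within $8M$ steps. Return $(2n)^{-1}\sum(x_ix_i^\top+y_iy_i^\top)$, summed over the survivors. By (3), the error is at most $C\delta+\Lambda/n$, where
$$\Lambda=\Big\|\sum_{i\in B'}(x_ix_i^\top+y_iy_i^\top)\Big\|$$
and $B'$ is the surviving part of $B$.

*Step 3: bounding $\Lambda$.* By (5), for one of the two systems and some signs $s_i$, the matrix $H=\sum_{B'}s_ix_iy_i^\top$ satisfies $\Lambda\le4\|H\|$. Define matrices on $B'$ with zero diagonals by $X_{ij}=\langle x_i,x_j\rangle$ and $Y_{ij}=s_is_j\langle y_i,y_j\rangle$. Let $Z=\operatorname{diag}(\|x_i\|^2)$. Then
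$$HH^\top=\sum_{B'}\|y_i\|^2x_ix_i^\top+Q,\qquad Q=\sum_{i,j}Y_{ij}x_ix_j^\top,$$
$$\|Q\|_F^2=\operatorname{tr}(YXYX)+2\operatorname{tr}(YZYX)+\operatorname{tr}(YZYZ).$$
By (D1) and (D2), $\|Y\|_F^2\le CM^2k\ell$, $\|Z\|\le Ck$ and $\|X\|\le Cn$. The last two traces are therefore at most $C\ell M^2k^2n$.

In the first trace, the terms with four distinct indices form the quadratic form of $\mathcal T$ at the vector $(s_is_{i'})_{i,i'\in B'}$. They contribute at most $M^2\|\mathcal T\|$. There are at most $2M^3$ other nonzero terms, each at most $Ck^2\ell^2$ in modulus. Since $M\le n$, we get $\|Q\|_F^2\le\ell^CM^2k^2n$. Thus
$$\Lambda^2\le Ck\Lambda+\ell^CMk\sqrt n,$$
and $\Lambda/n\le Ck/n+\ell^C(\epsilon^2k^2/n)^{1/4}$. ∎

## Appendix C. Proof of Theorem 2

Put $A=\Sigma-D$. By Lemmas 2 and 3, throughout the algorithm
$$A_w=A+\Delta_w+E_w,\qquad\Delta_w\succeq0,\qquad\|E_w\|\le3\delta.\tag{6}$$

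*Step 1 is well defined.* The form $A_w-\theta I$ is positive definite on $G$ and has at least $k$ positive eigenvalues. The space $\mathbb R^p$ is the direct sum of $G$ and its orthogonal complement with respect to this form. Since $\dim G=k-m$, Sylvester's law shows that the form has at least $m$ positive eigenvalues on the complement. Adjoining $m$ corresponding eigenvectors to $G$ gives $V$. By Lemma 2(i), step 1 is executed at most $N+T$ times, so the running time is polynomial.

*The estimates are accurate.* Each $V$ is independent of the batch used on it. The projected batch is therefore a Huber-contaminated sample with covariance $\Sigma|_V$. Proposition 1 and a union bound over all $k$ and all rounds give, with probability at least $1-C/p$,
$$\|\hat A-A|_V\|\le\eta:=C\sqrt T\rho+\ell^Cb_k.$$

*One round.* Consider the moment when both tests in step 2 pass. On $G$, the matrix $A_w-\hat A$ is within $3\delta+\eta$ of $\Delta_w$. Lemma 2(iv) gives
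$$\|\Delta_w|_G\|\le8\delta+2\eta.$$
Lemma 2(iii) gives $\operatorname{tr}(\Delta_w|_W)\le2\delta m$, so at most $\lfloor m/2\rfloor$ eigenvalues of $\Delta_w|_W$ exceed $4\delta$. Let $W'$ be the span of the remaining eigenvectors, and put $V'=G\oplus W'$. By (4),
$$\dim V'\ge k-\lfloor m/2\rfloor,\qquad\|\Delta_w|_{V'}\|\le12\delta+2\eta.$$
Since $A_w\succ\theta I$ on $V$, (6) yields $A\succeq(\theta-15\delta-2\eta)I$ on $V'$. Equation (6) also gives $A_w\succeq A-3\delta I$, so
$$\theta\ge\min\{\lambda_k(A),\lambda_{\min}(A|_G)\}-4\delta.$$
Let $G^+$ be the space chosen in step 3. By Weyl's inequality and the Courant–Fischer theorem,
$$\lambda_{\min}(A|_{G^+})\ge\lambda_{k-\lfloor m/2\rfloor}(A|_V)-2\eta\ge\min\{\lambda_k(A),\lambda_{\min}(A|_G)\}-19\delta-4\eta.$$

*Conclusion.* After $T$ rounds, $m=0$ and $\dim G_k=k$. Hence
$$\lambda_k(A)-T(19\delta+4\eta)\le\lambda_{\min}(A|_{G_k})\le\lambda_k(A).$$
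Finally, $\hat\lambda_k$ is within $\eta$ of the middle term. ∎

## Appendix D. Proofs for the Graphical Model

### Proof of Theorem 3

*Two pilot estimates.* Proposition 1 with $k=p$ gives $\hat\Sigma$ with
$$\|\hat\Sigma-\Sigma\|\le a:=C\rho+\ell^Cb_p.$$
For $N<p$ this holds with $\hat\Sigma=0$.

Next, estimate the variance of each sum and difference of two coordinates by the sample median of its square, divided by the median of $\chi_1^2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all the empirical distribution functions involved are within $\epsilon+C\sqrt{(\log p)/N}$ of the clean ones, with probability at least $1-C/p$. The $\chi_1^2$ density is bounded below near its median. Polarization therefore gives $\tilde\Sigma$ with
$$\|\tilde\Sigma-\Sigma\|_\infty\le a_0:=C\big(\epsilon+\sqrt{(\log p)/N}\big).$$
For $N\le C\log p$ take $\tilde\Sigma=0$. Since $\xi b_p=b_{\mu r}$, we have $a_0+\xi a\le C\vartheta$.

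The rest of the proof is deterministic. Suppose we have a symmetric $D$ and a number $t$ with $\|D-S^{-1}\|\le t$. Initially $D=0$ and $t=\kappa$.

*Low-rank update.* Write $Y=\hat\Sigma-D=K+R$, where $\|R\|\le a+t$, and put $\xi'=\kappa^2\xi$. Find a symmetric $P$ with
$$0\preceq P\preceq I,\qquad\max_iP_{ii}\le\xi'^2,\qquad\|(I-P)Y\|\le a+t.$$
By Lemma 1, the projector $\Pi$ onto the range of $K$ is feasible. Every feasible $P$ satisfies $\|Pe_i\|\le\xi'$ and $\|(I-P)K\|\le2(a+t)$. The identity $PY-K=PR-(I-P)K\Pi$ then gives
$$\|PY-K\|_\infty\le3\xi'(a+t).$$

*Sparse update.* The matrix $Z=\tilde\Sigma-PY$ satisfies
$$\|Z-S^{-1}\|_\infty\le h:=a_0+3\xi'(a+t).$$
Following [4], find a symmetric $S'$ with $\|S'\|_{\infty\to\infty}\le\kappa$ and $\|ZS'-I\|_\infty\le\kappa h$. The matrix $S$ is feasible. Every feasible $S'$ has $\|S^{-1}S'-I\|_\infty\le2\kappa h$, and multiplying by $S$ gives $\|S'-S\|_\infty\le2\kappa^2h$.

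Obtain $\hat S$ by deleting the entries of $S'$ of modulus at most $2\kappa^2h$. Then
$$\operatorname{supp}\hat S\subseteq\operatorname{supp}S,\qquad\|\hat S-S\|_\infty\le4\kappa^2h,\qquad\|\hat S-S\|\le4\kappa^2dh.$$
Raise the eigenvalues of $\hat S$ to at least $1/\kappa$, which at most doubles the last error. Let the new $D$ be the inverse of the result. Its error is at most
$$t^+=8\kappa^4dh\le t/2+Cd(a_0+\xi a),$$
because (1) makes $d\xi$ small. After $O(\ell)$ iterations we have $t\le Cd\vartheta$ and $h\le C\vartheta$. ∎

Under (1), the bound on $D$ implies
$$\|D-S^{-1}\|\le t_*:=C(d\epsilon+\rho)+\ell^Cb_{d^2\mu r}.\tag{7}$$

### Proof of Theorem 1

Compute $D$ from half of the sample. By (7), the eigenvalues of $\Sigma-D$ are within $t_*$ of those of $K$.

(a) Apply Theorem 2 to the other half, conditionally on $D$. The hypotheses give $|\hat\lambda_k-\lambda_k(K)|<\nu'/2$ for all $k\le r+1$. By Lemma 1, $\lambda_k(K)\ge\nu'$ for $k\le\pi_+$, and $\lambda_{\pi_++1}(K)\le0$. So the first $k$ with $\hat\lambda_k<\nu'/2$ is $\pi_++1$.

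(b) Apply Proposition 1 with $k=p$. Since $d^2\mu r\le p$, the hypotheses give $\|\hat\Sigma-D-K\|<\nu'/2$. Count the eigenvalues of $\hat\Sigma-D$ above $\nu'/2$ and below $-\nu'/2$. ∎

### Proof of Theorem 4

Use one third of the sample for $D$, one third for tail tests, and one third as a fresh batch. By Lemma 2 and (7),
$$A_w=\Sigma_w-D=K+\Delta_w+F_w,\qquad\|F_w\|\le f:=3\delta+t_*.$$
Here $K\succeq0$ has rank at most $r$.

Let $V$ be the span of the $2r$ leading eigenvectors of $A_w$. Test $P_V$, recomputing $V$ after each failure, until the test passes. Then $\operatorname{tr}(\Delta_w|_V)\le4r\delta$. The space $V\cap\ker K$ has dimension at least $r$, so it contains a unit vector $u$ with $u^\top\Delta_wu\le4\delta$. Hence $\lambda_{2r}(A_w)\le4\delta+f$. Because $K\succeq0$, it follows that
$$\|\Delta_w|_{V^\perp}\|\le4\delta+2f.$$

Now keep $V$ fixed. Proposition 1 on the fresh batch estimates $\Sigma|_V$ by a matrix $\hat\Sigma_V$ with error $\eta\le C\rho+\ell^Cb_r$. Test $vv^\top$ for a leading eigenvector $v$ of $\Sigma_w|_V-\hat\Sigma_V$, repeating until the test passes. Lemma 2(iv) gives $\|\Delta_w|_V\|\le8\delta+2\eta$. The bound on $V^\perp$ persists because $\Delta_w$ only decreases. By (4) and Lemma 2(ii),
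$$\|\Sigma_w-\Sigma\|\le15\delta+2f+2\eta.\qquad∎$$

## Appendix E. Proof of Theorem 5

*A common testing problem.* Let $v$ be uniform on $\{\pm k^{-1/2}\}^k$. We reduce each case to testing $\mathcal N(0,I_k)$ against a contamination of $\mathcal N(0,I_k-avv^\top)$, where $0<a\le2\nu\le1/8$.

- In (a), compare $L=0$ with $L=-\nu vv^\top$. Here $a=\nu/(1+\nu)$.
- In (b), let $U$ consist of $r$ orthonormal discrete cosine vectors, whose rows have squared norm at most $2r/p$. Compare $L=\nu UU^\top$ with $L=\nu U(I-jvv^\top)U^\top$, for $j=1$ or $j=2$. In the coordinates $\sqrt{1-\nu}\,U^\top x$ we obtain $a=j\nu/(1-\nu+j\nu)$.
- In (c), take $a=\nu$ and give the other $p-k$ coordinates variance $1/2$.

The remaining coordinates are independent and have the same law under both hypotheses, also for outliers. They do not enter the likelihood ratio.

Put $t^2=a/\epsilon$. Let $Y$ equal $0$ with probability $1-\epsilon$ and $\pm t$ with probability $\epsilon/2$ each. Under $\mathbb P_v$, the component along $v$ is $X=\sqrt{1-a}\,g+Y$ with $g$ an independent standard Gaussian. The orthogonal component is standard Gaussian and independent of $X$. This is an $\epsilon$-contamination of $\mathcal N(0,I_k-avv^\top)$.

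*Correlations.* Let $\alpha_j=\mathbb E\,\mathrm{He}_j(X)/\sqrt{j!}$ be the Hermite coefficients. Since $X$ is symmetric with unit variance, $\alpha_j=0$ for odd $j$ and for $j=2$. The likelihood ratios $\mathcal L_v=d\mathbb P_v/d\mathbb P_0$ therefore satisfy
$$\mathbb E_0[\mathcal L_v\mathcal L_{v'}]=1+\chi(s),\qquad s=\langle v,v'\rangle,\qquad\chi(s)=\sum_{j\ge4\text{ even}}\alpha_j^2s^j.$$
The Hermite generating function gives $\mathbb E\,\mathrm{He}_j(X)=\mathbb E(Y+\mathrm i\sqrt a\,g)^j$. For even $j$ its modulus is at most $2^j(\epsilon t^j+a^{j/2}(j-1)!!)$. Hence $\alpha_j^2\le2\epsilon^2(4t^2)^j/j!+2(4a)^j$, and
$$0\le\chi(s)\le C\,\frac{a^4}{\epsilon^2}\,s^4e^{4t^2|s|}\qquad(|s|\le1).\tag{8}$$

For independent $v,v'$, the overlap $s$ is an average of $k$ independent signs. Thus $\mathbb Es^j\le(j/k)^{j/2}$ for even $j$, and $\mathbb Ee^{u|s|}\le2e^{u^2/(2k)}$. Condition (2) implies $q\nu/\epsilon\le\sqrt{ck}$. For small $c$ it follows that $q\le\sqrt k$ and $qt^2\le\sqrt k$. Put $\gamma=Nq^2\nu^4/(\epsilon^2k^2)\le c$.

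*Low-degree polynomials.* Project the $N$-sample likelihood ratio onto polynomials of degree at most $q$. By Hermite orthogonality, its squared norm is the expectation of the power series $(1+\chi(s))^N$ truncated at degree $q$ in $s$. All coefficients are nonnegative, so by the moment bound and (8) this is at most
$$\big(1+\chi(\sqrt{q/k})\big)^N\le e^{C\gamma}.$$
Cauchy–Schwarz gives $|\mathbb E_{\rm alt}f-\mathbb E_0f|^2\le(e^{C\gamma}-1)\operatorname{Var}_0f$. This is the first requirement of Definition 2 when $c$ is small.

*Statistical queries.* We use the moment argument of [16], [20]. By (8) and Cauchy–Schwarz,
$$(\mathbb E\chi(s)^q)^{1/q}\le C\gamma/N\le1/(8N).$$
Fix a query with null mean $u_0$, null variance $\sigma^2$, and mean $u_v$ under $\mathbb P_v$. If $\sigma=0$ the query carries no information, so assume $\sigma>0$. If $u_0$ is not a valid answer under $\mathbb P_v$, then
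$$\sigma^2\le u_0(1-u_0)\le u_v(1-u_v)+|u_v-u_0|\le2N(u_v-u_0)^2.$$
Let $\mathcal A=\{v:u_v-u_0\ge\sigma/\sqrt{2N}\}$ have probability $\omega$. Cauchy–Schwarz and Hölder's inequality give
$$\frac{\omega\sigma}{\sqrt{2N}}\le\sigma\Big(\mathbb E\big[\mathbf 1_{\mathcal A}(v)\mathbf 1_{\mathcal A}(v')\chi(s)\big]\Big)^{1/2}\le\frac{\sigma\,\omega^{1-1/q}}{\sqrt{8N}}.$$
So $\omega\le2^{-q}$, and the same bound holds for deviations of the opposite sign.

Let the oracle return the null mean whenever that answer is valid. Fix the randomness of the algorithm and take a union bound over the $Q$ queries it makes under the null. The two transcripts then coincide except with probability $2^{1-q}Q$. ∎
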